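# Deterministic geometric algorithms for online optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalai and Vempala used random perturbations and a linear optimization oracle to obtain regret $O(D\sqrt t)$ over $t$ periods of linear costs, on any convex set of $L_1$ diameter $D$. We obtain this bound deterministically, and for convex costs, with an average of $O(\log t)$ oracle calls per period. The logarithm is necessary. More generally, we show that the best dimension-free regret of a deterministic algorithm making $Q$ calls is $\Theta\big(D\sqrt t+Dt\sqrt{(\log Q)/Q}\big)$. With just one call in each period we obtain regret $O(D\sqrt t\log t)$, where the previous deterministic bound was $O(Dt^{3/4})$.

## 1 Introduction

We study the following problem:

> An oracle $M(c)=\arg\min_{x\in S}c\cdot x$ is given for a compact convex set $S\subset\mathbb R^n$. In each period $j=1,\dots,t$, pick $x_j\in S$ and then pay $f_j(x_j)$, where $f_j$ is a convex function not known in advance.

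The *regret* is $\sum_j f_j(x_j)-\min_{x\in S}\sum_j f_j(x)$. We use the normalization of Kalai and Vempala [12]. The $L_1$ diameter of $S$ is at most $D$, and period $j$ reveals a subgradient $c_j$ of $f_j$ at $x_j$ with $|c_j|_1\le1$. The algorithm knows $n$, $t$ and $D$. It learns about $S$ only from the oracle, which breaks ties arbitrarily. Here are two examples.

(1) Routing: we send a unit of flow through an acyclic network of depth $h$, and pay the largest load on a set of edges named afterwards. The oracle is a shortest path computation, and $D=2h$ however large the network is.

(2) Search trees: we choose a distribution over binary search trees, and pay the largest expected depth among a set of keys named afterwards. The oracle is a dynamic program.

The main theorem of [12] concerns linear costs fixed in advance. Its algorithm, follow the expected leader (FEL), makes $s$ random calls per period and has regret at most $2D\sqrt t$, except with probability $e^{-s/2}$. The authors ask for an extension to nonlinear costs.

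For deterministic algorithms, the best dimension-free bound we know of with $Q$ calls is $O(D\sqrt t+Dt/Q^{1/4})$ [2, 9, 18]. This gives $t^{3/4}$ with one call per period, and needs $t^2$ calls to reach $\sqrt t$. It was recently proved optimal under $L_2$ assumptions [2, 17, 18]. We show that under the original $L_1$ assumptions, the number of calls needed to reach $\sqrt t$ is $\Theta(t\log t)$.

### 1.1 Track the expected leader

One call finds a point of $S$. After translating and scaling, we may assume that $D=1$ and $0\in S\subseteq B_n$, where $B_n$ is the unit $L_1$ ball. To *query* $w$ means to compute $v=M(-w)$. A query gives both a feasible point $v$ and a *cut* $w\cdot u\le w\cdot v$, valid for all $u\in S$.

We compute the expected leader for the polytope described by the cuts. This takes no oracle calls, but the result may be infeasible. A second procedure, the *tracker*, follows it with convex combinations of feasible points. The tracker can fall far behind only by finding deep cuts, and these cuts lower our potential enough to pay for its error.

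Fix integers $m\ge1$ and $k\ge2m$. Each period is divided into $m$ *steps*. Put
$$\gamma=1/k,\qquad \sigma=2160\,k/m,\qquad L=8+\ln t .$$
Let $r$ have density proportional to $e^{-|r|_1/\sigma}$ on the cube $[-\sigma L,\sigma L]^n$. Let $O_i\supseteq S$ consist of the points of $B_n$ that satisfy all cuts found in steps $1,\dots,i$. Define
$$H_i(p)=\max_{u\in O_i}\Big(p\cdot u-\tfrac{\sqrt t}{2}|u|_2^2\Big),\qquad \Phi_i(\theta)=E\,H_i(\theta+r).$$

> **Track the expected leader, TEL$(m,k)$.** Start with $\theta_0=y_0=\hat y_0=0$ and $\Psi_0=\Phi_0$. On each period $j$:
>
> 1. Use $x_j:=\hat y_{(j-1)m}$ and receive $c_j$.
> 2. For $i=(j-1)m+1,\dots,jm$:
>
>    (a) Set $\theta_i:=\theta_{i-1}-c_j/m$, $\ \Psi_i:=(1-\frac\gamma2)\Psi_{i-1}+\frac\gamma2\Phi_{i-1}$, and $y_i:=\nabla\Psi_i(\theta_i)$.
>
>    (b) Define $z_i$ by $y_i=(1-\gamma)y_{i-1}+\gamma z_i$.
>
>    (c) Give $z_i$ to the tracker. It makes queries and returns points $\hat z_1,\dots,\hat z_i\in S$, possibly revising earlier ones.
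>
>    (d) Set $\hat y_i:=\gamma\sum_{l\le i}(1-\gamma)^{i-l}\hat z_l$.

Each $\hat y_i$ is feasible because $0\in S$. Section 2.1 gives two trackers, which lead to the next two theorems. All implied constants are absolute.

**Theorem 1.** *For any $t\ge1$ and $Q\ge2$, there is a deterministic algorithm that makes at most $Q$ oracle calls and, on every sequence of convex costs, has*
$$\text{regret}=O\Big(D\sqrt t+Dt\sqrt{(\log Q)/Q}\Big).$$

Thus $O(t\log t)$ calls give regret $O(D\sqrt t)$. With the same number of calls, the guarantee for FEL covers linear costs and has an inverse polynomial failure probability. Theorem 1 always holds, even if $f_j$ is chosen after seeing $x_j$.

The calls in Theorem 1 may be spread unevenly over time. We can also limit them in every period.

**Theorem 2.** *For any $t\ge2$ and $s\ge1$, there is a deterministic algorithm that makes at most $s$ oracle calls in each period and, on every sequence of convex costs, has*
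$$\text{regret}=O\Big(D\sqrt t+D\sqrt{t/s}\,\log t\Big).$$

These theorems count oracle calls. The algorithms also evaluate integrals of known functions, and we do not claim that this takes deterministic polynomial time. For Theorem 2, polynomially many samples can replace the integrals without any additional calls (Section 2.2).

### 1.2 The number of calls is optimal

**Theorem 3.** *For any $t\ge1$ and $Q\ge2$, there is a dimension $n$ in which every deterministic algorithm making at most $Q$ calls has, for some set, oracle and sequence of linear costs,*
$$\text{regret}=\Omega\Big(D\sqrt t+Dt\sqrt{(\log Q)/Q}\Big).$$

So Theorem 1 is tight for all $t$ and $Q$. In particular, a deterministic algorithm with regret $O(D\sqrt t)$ in every dimension needs $\Omega(t\log t)$ calls.

## 2 Analysis

Since $f_j(x_j)-f_j(u)\le c_j\cdot(x_j-u)$ and TEL is deterministic, it is enough to bound the regret on every sequence of linear costs $c_j$. We write $x_+=\max(x,0)$.

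The first lemma holds in any dimension, for any $\sigma>0$ and $2\le L\le\infty$. Put $\zeta=2e^{-L}$.

**Lemma 1.** *Let $|a|_1\le\eta\sigma$ with $\eta\le1$, and let $\phi$ be measurable with $|\phi|\le A$.*

*(a) If $\phi\ge0$, then $E\phi(r+a)\ge e^{-\eta}E\phi(r)-\eta\zeta A$.*

*(b) In general, $E\phi(r+a)-E\phi(r)\le2\eta E|\phi(r)|+4\eta\zeta A$.*

*Proof.* On their common support, the densities of $r$ and $r+a$ are within a factor $e^\eta$. By a union bound over coordinates, $r$ falls outside the support of $r+a$ with probability at most
$$|a|_1\frac{e^{1-L}}{2\sigma(1-e^{-L})}\le\eta\zeta .$$
This proves (a). Reversing the shift in (a) gives $E\phi_+(r+a)\le(1+2\eta)E\phi_+(r)+3\eta\zeta A$. Together with (a) for the negative part of $\phi$, this proves (b). □

The second lemma measures how much a cut lowers a maximum.

**Lemma 2.** *Let $G$ be continuous and concave on a compact convex set $K$. Let $H(p)=\max_{u\in K}(G(u)+p\cdot u)$, with maximizer $U(p)$. For any vector $w$, real $b$ and $\Lambda\ge0$,*
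$$\max_{u\in K}\big(G(u)+p\cdot u-\Lambda(w\cdot u-b)_+\big)\le H(p)-\int_0^\Lambda\big(w\cdot U(p-\lambda w)-b\big)_+d\lambda .$$

*Proof.* For each $\lambda\in[0,\Lambda]$, the left side is at most $H(p-\lambda w)+\lambda b$. This is a convex function of $\lambda$, with subgradient $b-w\cdot U(p-\lambda w)$. Its minimum over $[0,\Lambda]$ is therefore the right side. □

We now say what a tracker must do. The steps are divided into blocks of $k$, and the tracker starts afresh in each block. The points $\hat z_l$ of a finished block are frozen. Step $i$ has weight $\omega_i=(1-\gamma)^{i^*-i}\le1$, where $i^*=k\lceil i/k\rceil$ is the end of its block.

Every query will satisfy $|w|_1\le1$. The *violation* $\delta_i$ is the largest value of $(w\cdot(z_i-v))_+$ over the queries $w$ of step $i$ and their answers $v$. Set $\delta_0=0$.

**Definition 1.** *A tracker has error $R$ if, for any inputs with $|z_l|_1\le2$, it ensures after each step that*
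$$\Big|\sum_l\omega_l(z_l-\hat z_l)\Big|_\infty\le R+15\sum_l\delta_l ,$$
*where both sums run over the steps so far in the current block.*

A large violation opens a gap between $\Psi_i$ and $\Phi_i$.

**Lemma 3.** *In every step, $|z_i|_1\le2$. Moreover, whenever $|\theta'-\theta_{i-1}|_1\le\sigma/2$,*
$$\Psi_i(\theta')-\Phi_i(\theta')\ge\frac\sigma{12}(\delta_i-8\zeta).$$

*Proof.* Let $U_l=\nabla H_l$ be the maximizer in the definition of $H_l$. By symmetry, $y_0=\nabla\Psi_0(\theta_0)$. Put $\bar\Psi=(\Psi_{i-1}+\Phi_{i-1})/2$. The update rules give
$$z_i=\nabla\bar\Psi(\theta_{i-1})+\frac1\gamma\big(\nabla\Psi_i(\theta_i)-\nabla\Psi_i(\theta_{i-1})\big).\tag{1}$$
Both $\Psi_i=\sum_{l<i}\pi_l\Phi_l$ and $\bar\Psi=\sum_{l<i}\bar\pi_l\Phi_l$ are convex combinations, and $\pi_l\le2\bar\pi_l$. The functions $\Phi_l$ decrease with $l$, so $\Phi_i\le\bar\Psi\le\Psi_i$.

The shift $\theta_i-\theta_{i-1}$ satisfies the hypothesis of Lemma 1 with $\eta=\gamma/4$. For $|\xi|_\infty\le1$, apply part (b) to the functions $\xi\cdot U_l(\theta_{i-1}+r)$. Then (1) gives $\xi\cdot z_i\le1+\frac12+\zeta\le2$, which is the first claim.

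Next take a query $w$ of step $i$ with answer $v$, and let $b=w\cdot v\in[0,1]$. Put $\phi_l(r)=w\cdot U_l(\theta_{i-1}+r)-b\in[-2,1]$. By (1) and Lemma 1(b),
$$w\cdot z_i-b\le\sum_l\bar\pi_lE\phi_l+\frac12\sum_l\pi_lE|\phi_l|+2\zeta\le2\sum_l\bar\pi_lE(\phi_l)_++2\zeta.\tag{2}$$

We have $O_i\subseteq O_l\cap\{u:w\cdot u\le b\}$. Apply Lemma 2 on $O_l$, with $p=\theta'+r$ and $\Lambda=\sigma/2$. The shifts $\theta'-\theta_{i-1}-\lambda w$ have $L_1$ norm at most $\sigma$, so Lemma 1(a) gives
$$\Phi_l(\theta')-\Phi_i(\theta')\ge\frac\sigma2\big(e^{-1}E(\phi_l)_+-\zeta\big).$$
Substituting in (2) yields $w\cdot z_i-b\le\frac{12}\sigma(\bar\Psi-\Phi_i)(\theta')+8\zeta$. The second claim follows from $\Phi_i\le\bar\Psi\le\Psi_i$. □

**Lemma 4.** *With a tracker of error $R$,*
$$\text{TEL}(m,k)\text{'s regret}\le\sqrt t+2160\,\frac{kL}m+\frac{5Rt}k+1 .$$

*Proof.* We first bound the cost of the points $y_i$. Fix a period $j$, and let $i=(j-1)m$ and $\theta'=\theta_{i+m}=\theta_i-c_j$. Each $H_l$ is the conjugate of a $\sqrt t$-strongly convex function, so its gradient is $t^{-1/2}$-Lipschitz in $L_2$. Hence
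$$\Psi_i(\theta')\le\Psi_i(\theta_i)-c_j\cdot y_i+\frac1{2\sqrt t}.$$
The update of $\Psi$ and Lemma 3 give
$$\Psi_i(\theta')-\Psi_{i+m}(\theta')=\frac\gamma2\sum_{l=i}^{i+m-1}(\Psi_l-\Phi_l)(\theta')\ge\frac{90}m\sum_{l=i}^{i+m-1}(\delta_l-8\zeta).$$
Lemma 3 applies because $|\theta'-\theta_{l-1}|_1\le2$, and the term $l=0$ is trivial.

Sum these inequalities over periods. We have $\Psi_0(0)\le\sigma L$. Since $Er=0$, we also have $\Psi_{mt}(\theta_{mt})\ge\theta_{mt}\cdot u-\sqrt t/2$ for each $u\in S$. Using $720\zeta t\le1$, we get
$$\sum_jc_j\cdot(y_{(j-1)m}-u)\le\sqrt t+\sigma L+1-\frac{90}m\sum_{l<mt}\delta_l.\tag{3}$$

Now we bound the tracking error. A block ending at $i^*$ contributes $\gamma(1-\gamma)^{i-i^*}\sum_l\omega_l(z_l-\hat z_l)$ to $y_i-\hat y_i$. For each step $l$ of this block, $(1-\gamma)^{i-i^*}\le e(1-\gamma)^{i-l}$. The factors $(1-\gamma)^{i-i^*}$ sum over blocks to at most $e/(1-1/e)<5$. Thus
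$$|y_i-\hat y_i|_\infty\le5\gamma R+45\gamma\sum_{l\le i}(1-\gamma)^{i-l}\delta_l .$$
Sum over $i=0,m,\dots,(t-1)m$, using $1-(1-\gamma)^m\ge m\gamma/2$:
$$\sum_jc_j\cdot(x_j-y_{(j-1)m})\le5\gamma Rt+\frac{90}m\sum_{l<mt}\delta_l .$$
When we add this to (3), the violations cancel. □

### 2.1 Geometric trackers

Both trackers play a game in $d\le k$ dimensions, which we call *slots*. Put $\rho=k/d$. Coordinates of $\mathbb R^n$ are assigned to slots as the game goes on, and initially none is assigned. The map $P:\mathbb R^n\to\mathbb R^d$ copies each currently assigned coordinate into its slot, and puts zero in the unused slots.

Step $i$ is handled by one or more *moves*, whose weights add up to $\omega_i$. A move consists of the following.

1. Choose $w\in B_d$, query $P^Tw$, and receive $v$. Let $h=P(z_i-v)$.
2. Choose $w'\in B_d$, query $P^Tw'$, and receive $v'$. Let $h'=P(z_i-v')$.
3. Choose the weight $\alpha>0$ of the move.
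4. Add $\alpha(|z_i^q-v^q|+|z_i^q-v'^q|)$ to the *load* of each coordinate $q$. Assign a slot to each unassigned coordinate whose load has reached $6\rho$.

Note that $|h|_1,|h'|_1\le3$. Loads start at zero and total at most $6k$, so the $d$ slots suffice.

For each move, define $\ell(\xi)=(\xi-w)\cdot h$ and $\ell'(\xi)=(\xi-w')\cdot h'$. Summing over the moves of the game so far, let
$$F(\xi)=\sum\alpha\min(\xi\cdot h,\ \xi\cdot h'),\qquad G(\xi)=\sum\alpha\min(\ell(\xi),\ell'(\xi)),$$
$$\Delta=\sum\alpha\max(0,\ w\cdot h,\ w'\cdot h').$$
The functions $F$ and $G$ are concave, and $F\le G+\Delta$. The moves of step $i$ contribute at most $\delta_i$ to $\Delta$. All maxima of $F$ and $G$ below are over $B_d$.

**Lemma 5.** *At any time, one can choose for each move a point $\bar v$ on the segment $[v,v']$ such that*
$$\Big|\sum\alpha(z_i-\bar v)\Big|_\infty\le\max F+12\rho .$$

*Proof.* By the minimax theorem, $\max F$ is the minimum of $|\sum\alpha(\lambda h+(1-\lambda)h')|_\infty$, where each move has its own $\lambda\in[0,1]$. Take a minimizer and let $\bar v=\lambda v+(1-\lambda)v'$. In any coordinate, the moves made after it was assigned contribute at most $\max F$ in absolute value. The other moves contribute at most their load, which is at most $6\rho+6\le12\rho$. □

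The tracker returns as $\hat z_i$ the $\alpha$-weighted average of the points $\bar v$ of step $i$. It remains to keep $\max F$ small. Both trackers take $w$ to be the mean of a distribution on $B_d$. They take $w'$ to be a mean of the part where $\ell>0$, so that the second answer corrects the first.

**The leader tracker.** Use $d=k$ and one move per step, with $\alpha=\omega_i$. Let $r\in\mathbb R^d$ have density proportional to $e^{-|r|_1/18}$, and let $W$ maximize $G(\xi)+r\cdot\xi$ over $B_d$. Choose $w=EW$, put $X=\ell(W)$, and choose $w'=E[W\mid X>0]$. If $X=0$ almost surely, choose $w'=w$.

**Lemma 6.** *The leader tracker makes two calls per step and has error $30+18\ln k$.*

*Proof.* Define $H$ and $U$ from $G$ as in Lemma 2. We show that $EH(r)$ never increases. A move adds $\alpha\ell-\alpha(\ell-\ell')_+$ to $G$. We have $H(r+\alpha h)-H(r)=\int_0^\alpha h\cdot U(r+\lambda h)\,d\lambda$. So by Lemma 2 at $p=r+\alpha h$, the change in $H(r)$ is at most
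$$\int_0^\alpha\Big[\ell\big(U(r+\lambda h)\big)-(\ell-\ell')_+\big(U(r+(\alpha-\lambda)h+\lambda h')\big)\Big]d\lambda .$$
Both shifts have $L_1$ norm at most 3, so Lemma 1 applies with $\eta=1/6$ and $\zeta=0$.

Since $EX=0$, the first term has expectation at most $\frac13E|X|=\frac23EX_+$. Since $E[\ell'(W)1_{X>0}]=0$, the subtracted term has expectation at least
$$\tfrac56E(\ell-\ell')_+(W)\ge\tfrac56E\big[(\ell-\ell')(W)1_{X>0}\big]=\tfrac56EX_+ .$$
Thus $EH(r)$ stays at most its initial value $E|r|_\infty\le18(1+\ln k)$. By Jensen's inequality, $\max G=H(0)\le EH(r)$. Now use $F\le G+\Delta$ and Lemma 5 with $\rho=1$. □

The second tracker removes the factor $\ln k$. It uses two standard facts about logconcave distributions [13].

- Every closed halfspace containing the centroid has probability at least $1/e$.
- Every affine function $X$ of a logconcave random vector satisfies $E|X|^q\le(Cq\,E|X|)^q$ for all integers $q\ge1$, with $C$ absolute.

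Expanding the exponential, the second fact gives an absolute constant $\kappa>0$ such that, if $EX=0$ and $a=EX_+$, then
$$Ee^{\lambda X}\le1+\frac{\lambda a}{2e}\qquad\text{whenever }\lambda\ge0\text{ and }\lambda a\le\kappa.\tag{4}$$

**The centroid tracker.** Let $k$ be a power of two, and begin with $d=k$. Put $\beta=d/\rho$, and let $W$ have density proportional to $e^{\beta G}$ on $B_d$. Choose $w=EW$, put $X=\ell(W)$ and $a=EX_+$, and choose $w'=E[X_+W]/a$. Let $\alpha$ be the smaller of $\kappa/(\beta a)$ and the weight remaining in the step. If $a=0$, use $w'=w$ and all the remaining weight.

When a move makes $\Delta>3\rho$, the game ends. A fresh game with half as many slots then continues from where it stopped.

**Lemma 7.** *The centroid tracker makes $O(k)$ calls per block and has error $19$.*

*Proof.* Consider one game. Let $Z$ be the average of $e^{\beta G}$ over $B_d$, which is initially 1. A move multiplies $Z$ by $Ee^{\lambda\min(\ell,\ell')(W)}$, where $\lambda=\alpha\beta$. If $a=0$, this factor is at most 1.

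Suppose $a>0$. The density proportional to $\ell_+e^{\beta G}$ is logconcave with centroid $w'$, so $E[X_+1_{\ell'(W)\le0}]\ge a/e$. On the event that $X>0$ and $\ell'(W)\le0$, we have $e^{\lambda\min(\ell,\ell')(W)}\le1\le e^{\lambda X}-\lambda X$. By (4), the factor is at most
$$Ee^{\lambda X}-\frac{\lambda a}e\le1-\frac{\lambda a}{2e}.$$
Thus $Z\le1$ always. A move that does not finish its step has $\lambda a=\kappa$, and shrinks $Z$ by a constant factor.

For a lower bound on $Z$, let $\xi^*$ maximize $F$. The cube $\xi^*/2+[-\frac1{2d},\frac1{2d}]^d$ lies in $B_d$ and occupies a fraction $d!/(2d)^d\ge e^{-2d}$ of it. The function $F$ is positively homogeneous and $3k$-Lipschitz in $L_\infty$, so $F\ge\frac12\max F-\frac32\rho$ on this cube. Therefore
$$\ln Z\ge\beta\Big(\tfrac12\max F-\tfrac72\rho-\Delta\Big).$$
It follows that $\max F\le7\rho+2\Delta$. Since $\max F\ge0$, it also follows that $\ln Z\ge-7d$ while $\Delta\le3\rho$. So the game has only $O(d)$ moves that do not finish a step.

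A game with $d=1$ never ends, because $\Delta\le3k=3\rho$. Summing over $d=k,k/2,\dots,1$ and adding the at most $k$ finishing moves gives $O(k)$ moves in the block.

By Lemma 5, each game contributes error at most $19\rho+2\Delta$. The successive values of $\rho$ are $1,2,4,\dots$, and every finished game has $\rho<\Delta/3$. Hence $\sum\rho\le1+\frac23\sum\Delta$, where the sums are over games. The total error is at most $19+15\sum\Delta\le19+15\sum_l\delta_l$. □

### 2.2 Performance guarantees

We use batching in both proofs. If we keep the same point for $b$ consecutive periods and give TEL the average of their cost vectors, then our regret is $b$ times TEL's. The sequence can be padded with zero costs.

*Proof.* (of Theorem 1) Use the centroid tracker, and let $k$ be the least power of two that is at least $2m+\sqrt{mt/L}$. Then $k=O(mt)$. By Lemma 7, the number of calls, including the initial one, is at most $C_0mt$ for an absolute constant $C_0$. Since $L=O(\sqrt t)$, Lemma 4 gives regret $O(\sqrt t+\sqrt{tL/m})$.

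If $Q\ge C_0t$, take $m=\lfloor Q/(C_0t)\rfloor$ and note that $L=O(\log Q)$. If $C_0\le Q<C_0t$, form $t'=\lfloor Q/C_0\rfloor$ batches and run TEL with horizon $t'$ and $m=1$. The regret is $O((t/t')\sqrt{t'\log Q})$, as required. If $Q<C_0$, the trivial bound $t$ suffices. □

*Proof.* (of Theorem 2) For $s\ge2$, use the leader tracker with $m=\min(\lfloor s/2\rfloor,t)$ and $k=2m+\lceil\sqrt{mt}\,\rceil$. There are $2m\le s$ calls between consecutive decisions, and $R=O(\log t)$. Lemma 4 gives regret $O(\sqrt t+\sqrt{t/m}\,\log t)$, which is the claimed bound.

For $s=1$, form batches of two periods, and give alternate batches to two copies of TEL with $m=1$. The copies share the initial call. Each makes its two calls, one per period, while the other is playing. Their regret bounds add. □

**Computation.** The leader tracker tolerates small errors. Suppose it is given an estimate of $z_i$, of $L_1$ norm at most 2, that is within $1/k$ of $z_i$ in $L_1$. Suppose also that its points $w,w'\in B_d$ satisfy
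$$|w-EW|_1\le1/k,\qquad\big|E[(W-w')1_{X>0}]\big|_1\le1/k .$$
Then each move in Lemma 6 raises $EH(r)$ by $O(1/k)$, and each violation changes by at most $1/k$. So $R$ grows by $O(1)$.

By Hoeffding's inequality, empirical means of $\mathrm{poly}(n,t,N)$ samples meet these conditions in all steps, except with probability $e^{-N}$. Each sample solves an explicit linear or convex quadratic program of polynomial size. None of them calls $M$.

## 3 A resisting oracle

We now prove Theorem 3. This section is independent of Section 2 and reuses some of its letters.

The adversary hides a point and slowly leaks information about it. Each leak causes regret until the algorithm has spent many calls responding. The factor $\log Q$ comes from the entropy of the hidden point.

We may assume that $Q$ exceeds a large constant, since extra calls only help the algorithm. We may also assume that no query is repeated. The algorithm must always play in the convex hull of the answers so far, because that hull is itself a feasible set consistent with those answers.

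**Lemma 8.** *Given at most $Q$ vectors and a block of $5^Q+1$ coordinates, there is a vector $\xi$ that is supported on the block, is orthogonal to all the given vectors, has $|\xi|_1\le5$, and has a coordinate equal to 1.*

*Proof.* Write the vectors, restricted to the block, as the rows of a matrix with columns $a_1,a_2,\dots$. Give the column space the norm whose unit ball is the convex hull of the points $\pm a_i$. By comparing volumes, at most $5^Q$ points of this ball can have pairwise distances above $1/2$. So $a_i-a_{i'}=\sum_l\lambda_la_l$ for some $i\ne i'$ and some $|\lambda|_1\le1/2$.

The vector $e_i-e_{i'}-\lambda$ is in the kernel of the matrix and has $L_1$ norm at most $5/2$. Divide it by its $i$th coordinate, which is at least $1/2$. □

A *marker* is such a vector, on a previously unused block, orthogonal to all queries so far. Its coordinate equal to 1 is its *flag*. Set
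$$m=\lceil Q^{0.45}\rceil,\quad b=\lceil Q^{0.01}\rceil,\quad J=\lceil Q^{0.11}\rceil,\quad\epsilon=\frac1{20}\sqrt{\frac{\ln b}Q},\quad\nu=m\epsilon .$$
For large $Q$,
$$\nu b\le\frac12,\qquad J\le\frac m4,\qquad\frac{2Jb\ln Q}{m^2\epsilon}\le\frac12.\tag{5}$$

Besides $Q+m$ marker blocks, the space has $m$ groups of $b$ coordinates, indexed by pairs $(g,i)$. A *candidate* selects one coordinate from each group. It equals $1/m$ on the selected coordinates and zero elsewhere.

Let $u^*$ be a uniformly random candidate. The adversary uses $u^*$ only through the trials below, and everything else is determined by their outcomes. The *posterior* is the law of $u^*$ given the outcomes so far. It is always a product over groups, and we write $p_g$ for its marginals.

**Trials.** A trial takes a group $g$ whose most likely coordinate $i$ has probability $p=p_g(i)\le1/2$. Note that $p\ge1/b$. The outcome is a *hit* with probability $(1-\nu/p)/2$ if $u^*$ selects $(g,i)$, and with probability $1/2$ otherwise.

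The first trial starts before any call. After a miss, another trial starts at once. After a hit, the trial stays current for the next $\lfloor m/(2p)\rfloor$ calls, and then another starts.

**Epochs.** Every $J$ consecutive trials form an epoch. A vector $\tau$ is initially zero. At the start of each epoch, we add $1/m$ times a new marker to $\tau$.

**Answers.** On query $w$, sort the candidates not yet discarded in decreasing order of $w\cdot u$. Let $A$ be the shortest initial segment with posterior probability at least $Q^{-2}$. With a new marker $\xi$, orthogonal also to $w$, *create* the point
$$v=E[u^*\mid u^*\in A]+\tau+\xi ,$$
where the expectation is under the posterior. Discard all of $A$ except its last member. Answer with the point that maximizes $w$ among all points created so far.

For each group $g$, record the deviation $\beta_g(v)=\max_i|v^{(g,i)}-p_g(i)/m|$ at the time $v$ is created.

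**Choice of group.** A group is eligible for a trial if $\max_ip_g(i)\le1/2$ and it has not been tried in this epoch. We choose an eligible group minimizing $\sum_v\beta_g(v)^2$, where the sum is over points already created in this epoch.

**Costs.** Write the algorithm's choice as a convex combination $x=\sum_v\lambda_vv$ of created points. Let $v_*$ have the largest coefficient $\lambda_*$. If the current trial is on $(g,i)$, the cost vector is
$$c=e_{(g,i)}+e_{\text{flag of }v_*}-e_{\text{flag of the current epoch}} .$$

**Stopping.** The adversary stops in any of three cases:

- (i) it needs more than $mJ$ trials;
- (ii) it needs a trial when at least $m/2$ groups have $\max_ip_g(i)>1/2$;
- (iii) the segment $A$ does not exist.

When it stops, or when the game ends, let $S$ be the convex hull of the created points and of the points $u+\tau$ for all undiscarded $u$. After a stop, queries are answered truthfully for $S$ and all costs are zero.

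**Lemma 9.** *All answers are correct for $S$. The $L_1$ diameter of $S$ is at most 22, and every cost vector has $|c|_1\le3$.*

*Proof.* Consider a query $w$ and the point $v$ it creates. Every candidate that survives this query has $w\cdot u\le w\cdot E[u^*\mid u^*\in A]$. Every marker made from this query on is orthogonal to $w$. Hence each later created point, and each final point $u+\tau$, has value at most $w\cdot v$. The answer is therefore optimal.

There are at most $m$ epochs, so $|\tau|_1\le5$. Every generating point of $S$ thus has $L_1$ norm at most 11. □

**Lemma 10.** *In each period before a stop, conditional on the outcomes so far, $E[c\cdot(x-u^*-\tau)]\ge\epsilon/4$. Here $\tau$ may be taken to be its final value.*

*Proof.* Conditioning the posterior on $A$ gives relative entropy at most $2\ln Q$. Since the posterior is a product, the relative entropies of the marginals sum to at most $2\ln Q$. Pinsker's inequality gives $\sum_g\beta_g(v)^2\le(\ln Q)/m^2$ for each created point $v$.

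Let the current trial be on $(g,i)$, and let $p$ be the probability of this coordinate before the trial. Let $V$ be the set of points created in this epoch before the trial. Then $|V|\le Jmb/2$, and at least $m/4$ groups were eligible. By the choice of $g$ and (5),
$$\sum_{v\in V}\big(\beta_g(v)-\epsilon/4\big)_+\le\frac1\epsilon\sum_{v\in V}\beta_g(v)^2\le\frac{2Jb\ln Q}{m^2\epsilon}\le\frac12.\tag{6}$$

We bound $p/m-x^{(g,i)}=\sum_v\lambda_v(p/m-v^{(g,i)})$ in three parts, using $v^{(g,i)}\ge0$.

- Points from earlier epochs, of total weight $\lambda_{\rm old}$, contribute at most $\lambda_{\rm old}/m$.
- There are at most $m/(2p)$ points from the current trial. They contribute at most $\lambda_*/2$.
- The marginal $p_g$ did not change in this epoch before the trial. So by (6), the points of $V$ contribute at most $\epsilon/4+\lambda_*/2$.

Therefore
$$c\cdot(x-u^*-\tau)=x^{(g,i)}+\lambda_*+\frac{\lambda_{\rm old}}m-(u^*)^{(g,i)}\ge\frac pm-\frac\epsilon4-(u^*)^{(g,i)} .$$
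Later changes to $\tau$ do not affect this expression.

The current trial was a hit. By Bayes' rule, $u^*$ now selects $(g,i)$ with probability $(p-\nu)/(1-\nu)\le p-\nu/2$. So $E(u^*)^{(g,i)}\le p/m-\epsilon/2$, which proves the lemma. □

**Lemma 11.** *The point $u^*$ is discarded with probability at most $1/Q$. The adversary stops with probability at most $1/2$.*

*Proof.* Each query discards a set of posterior probability less than $Q^{-2}$. This proves the first claim, and shows that (iii) has probability at most $Q^{-1}+Q^{-2}$.

Every hit except the last is followed by at least $m/(4p)$ calls. So the sum of $1/p$ over hits is at most $4Q/m+b\le5Q/m$. Given the past, a trial is a hit with probability $(1-\nu)/2\ge1/4$. Hence
$$E\sum_{\rm trials}\frac1p\le\frac{20Q}m .$$
By Markov's inequality, (i) has probability at most $20Q/(m^2J)=o(1)$.

Given the past, the mutual information between $u^*$ and an outcome is at most the expected relative entropy of the outcome, given $u^*$, from a fair coin. This is at most $p(\nu/p)^2=\nu^2/p$. By the chain rule, the expected relative entropy of the final posterior from the uniform law is at most
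$$\frac{20\nu^2Q}m=\frac{m\ln b}{20}.$$
In case (ii), this relative entropy is at least $\frac m2(\frac12\ln b-\ln2)\ge\frac15m\ln b$. So (ii) has probability at most $1/4$. □

*Proof.* (of Theorem 3) Let $Y=\sum_jc_j\cdot(x_j-u^*-\tau)$. Lemmas 10 and 11 give $EY\ge\epsilon t/8$. If $u^*$ is not discarded, then $u^*+\tau\in S$ and the regret is at least $Y$. Both $Y$ and the regret are always at most $66t$ in absolute value. So the expected regret is at least
$$\frac{\epsilon t}8-\frac{132t}Q=\Omega\Big(t\sqrt{(\log Q)/Q}\Big).$$

Fix a sequence of outcomes that achieves this value. By Lemma 9, it defines a fixed set, oracle and cost sequence on which the deterministic algorithm behaves in the same way. Scale the set by $D/22$ and the costs by $1/3$.

Finally, independent random signs on an axis-parallel segment of length $D$ force expected regret $\Omega(D\sqrt t)$. The larger of the two bounds gives the theorem. □

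## 4 Conclusions and Related Work

In the geometry of [12], a logarithmic number of calls per period is exactly what it takes to dispense with randomness, and convex costs then come at no extra charge.

Perturbed leaders go back to Hannan [8]. Our noise combines the two distributions of [12], and the use of a smoothed maximum as a potential follows Abernethy, Lee, Sinha and Tewari [1]. For linear costs fixed in advance, the randomized lazy leader of [12] still makes far fewer calls than TEL, and FEL has much smaller constants.

Hazan and Kale [9] obtained regret $t^{3/4}$ for convex costs with one call per period. Hazan and Minasyan [10] obtained $t^{2/3}$ for smooth costs, with a dependence on the dimension. Mhammedi [15] obtained $t^{2/3}$ for general sets with about $n$ calls per period, and $\sqrt t$ for strongly convex sets, both up to logarithms. Garber and Hazan [6] obtained $\sqrt t$ on polytopes, with constants that depend on their dimension and shape. Garber and Kretzu [7] earlier used a linear oracle either to approximate an infeasible iterate or to separate it from $S$.

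That $L_1$-bounded vectors can be balanced with constant $L_\infty$ error is the theme of Beck and Fiala [3]. Rates near $1/k$ after $k$ calls were recently obtained for offline nonsmooth minimization over the $L_1$ ball [4, 11, 14], in the latter two papers through Steiner points. These results are the closest to our trackers, which must in addition follow a moving target that may be infeasible. The centroid tracker is a soft form of the classical center-of-gravity method [16]. In the lower bound, the restriction to the hull of the answers, private coordinates, and directions that make old answers obsolete all have precedents in [2, 18]. The entropy argument is what adds the logarithm.

Several questions remain. With a strict limit of one call per period, Theorems 2 and 3 differ by a factor of $\sqrt{\log t}$. Our hard instance has dimension exponential in $Q$, and we do not know whether the logarithm persists in polynomial dimension, or for randomized algorithms facing convex costs. It would also be good to have a version of TEL that runs in deterministic polynomial time.
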